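# A sharp threshold for variance-ratio inference in fractionally cointegrated curve time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the variance-ratio test for the dimension of the nonstationary subspace of a fractionally cointegrated curve time series. Its limit theory is known for a fixed number $K$ of principal components, under an eigenvalue gap and more than four moments. We prove it with no gap and two moments, and we let $K$ grow. Under regularity conditions on the stationary component, whose memory is $d_S$, the known limit holds if and only if $K=o(T^{1-2d_S})$. For $d_S>0$ we also identify the limits at and beyond this threshold.

**Keywords:** fractional cointegration, long memory, functional principal components, variance ratio, phase transition.

## 1. Introduction

Curves recorded over time, such as yield curves and mortality profiles, often combine a few stochastic trends with a stationary remainder that has long memory. Counting the trends is a basic step in analyzing such data. Since the observations are infinite dimensional, the count is usually made after projecting on $K$ sample principal components.

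Variance-ratio tests for the number of trends were developed for vector series by Breitung [3] and, in the fractional case, by Nielsen [11]. For curves with unit roots, see Chang, Kim and Park [4] and Nielsen, Seo and Seong [12, 13]. Li, Robinson and Shang [10] estimate the number of fractional trends in curves by eigenvalue ratios, and Ammon, Hartl and Tschernig [1] use information criteria in fractional panels. The closest work is that of Seo and Shang [16], whose Proposition 4.2 gives the limit of the variance-ratio eigenvalues for fractionally cointegrated curves. To our knowledge, $K$ is fixed in all existing theory for these functional tests. Yet $K$ must exceed the unknown number of trends, so one needs to know how large it may be.

This paper determines the admissible order of $K$. We first prove the limit theorem of [16] under weaker assumptions, allowing a data-driven $K$. Under further conditions on the stationary component, we show that $K=o(T^{1-2d_S})$ is necessary and sufficient. With long memory, a new explicit limit appears at the threshold. Beyond it, the statistics converge to constants and the tests never reject.

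The failure is related to the spurious factors of Onatski and Wang [15], but here it is caused by stationary noise. The operator that describes it also governs the leading sample eigenvalues of long-memory panels (Tian [18]). Our proofs use deterministic approximations of ridge resolvents, as in Cheng and Montanari [6] and, for correlated samples, Atanasov, Zavatone-Veth and Pehlevan [2]. Resolvents have been used to analyze spectral filters by Green and Romanov [7] and Cheng [5]. We prove the approximation needed here directly, for non-Gaussian long-memory processes with nonseparable covariance. One step combines Oliveira's [14] Gaussian smoothing argument with conditioning on blocks, as in [17, 19].

Section 2 fixes notation and Section 3 describes the model. Section 4 states the results, Section 5 illustrates them, and Section 6 concludes. The proofs are in the Appendix.

## 2. Preliminaries

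The curves take values in a real separable Hilbert space $\mathcal H$. Functions of rescaled time belong to $\mathbb L=L^2[0,1]$. We write $\sigma_j(A)$ for the $j$-th largest eigenvalue of a nonnegative compact operator, and $A\le A'$ if $A'-A$ is nonnegative. The letter $L$ denotes a finite constant that depends only on the model and may change between occurrences.

Let $\pi_j(\delta)$ be the coefficients of $(1-z)^{-\delta}$, and put
$$\Delta^{-\delta}y_t=\sum_{j\ge0}\pi_j(\delta)y_{t-j},\qquad \Delta_+^{-\delta}y_t=\sum_{j=0}^{t-1}\pi_j(\delta)y_{t-j}.$$

Three operators on $\mathbb L$ appear in our limits. The first is the demeaning projection $M_0f=f-\int_0^1f$. The second is the fractional integral
$$J^\delta f(r)=\frac1{\Gamma(\delta)}\int_0^r(r-r')^{\delta-1}f(r')\,dr',\qquad \delta>0,$$
which is compact and injective. The third, for $d_S\in[0,1/2)$, is the covariance operator $V$ of fractional noise:
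$$\langle f,Vf\rangle=\frac1{2\pi}\int_{\mathbb R}\Big|\int_0^1f(r)e^{ixr}dr\Big|^2|x|^{-2d_S}dx.$$
It is bounded and injective. It equals $I$ if $d_S=0$, and otherwise has kernel $\pi^{-1}\Gamma(1-2d_S)\sin(\pi d_S)|r-r'|^{2d_S-1}$.

## 3. Curve time series with fractional trends

Our basic conditions are as follows.

**Assumption 1.** We observe $Z_t=\mu+N_t+U_t$, where $\mu$ may be random, $N_t$ lies in a subspace $\mathcal H_N$ of dimension $q_N<\infty$, and $U_t$ lies in $\mathcal H_N^\perp$.

(a) $N_t=\Delta_+^{-d_N}x_t$ for some $d_N>1/2$, where $\mathbb E\|x_{i+1}+\dots+x_{i+n}\|^2\le Ln$ for all $i,n$. The finite-dimensional distributions of $T^{-1/2}\sum_{t\le Tr}x_t$ converge to those of a Brownian motion with nonsingular covariance on $\mathcal H_N$.

(b) $U_t$ is stationary and ergodic with mean zero, and $\mathbb E\|U_1+\dots+U_n\|^2\le Ln^{1+2d_S}$ for some $d_S\in[0,1/2)$.

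The two components may be dependent. Assumption 1 of [16] implies ours (Lemma A.1). It additionally requires a linear process, $d_N<3/2$, and more than $\max\{4,2/(2d_N-1)\}$ moments.

Let $C=\mathbb E[U_t\otimes U_t]$ have eigenvalues $\lambda_1\ge\lambda_2\ge\dots$ and eigenvectors $e_j$. To locate the threshold exactly, we need more structure.

**Assumption 2.** Assumption 1 holds with $U_t=\Delta^{-d_S}\sum_{j\ge0}\psi_j\varepsilon_{t-j}$. Here the $\psi_j$ are bounded operators, and the $\varepsilon_t$ are i.i.d., centered and square integrable, with covariance $C_\varepsilon$. Moreover:

(a) $\mathbb E\langle\varepsilon_t,v\rangle^4\le L\langle v,C_\varepsilon v\rangle^2$ for all $v$.

(b) $\psi_jC_\varepsilon\psi_j^*\le\rho_j^2C$, where $\rho_j\ge0$ and $\sum_j\rho_j<\infty$.

(c) $\lambda_k>0$ and $\sum_{j>k}\lambda_j\le Lk\lambda_k$ for all $k$.

(d) $\liminf_k k^{-1}\sum_{j\le k}\omega_j>0$, where $\omega_j=\lambda_j^{-1}\|\sum_iC_\varepsilon^{1/2}\psi_i^*e_j\|^2$.

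Condition (a) bounds kurtosis and does not require independent scores. Condition (c) covers $\lambda_j\asymp j^{-b}$ with $b>1$, as well as exponential decay, and it allows ties. The number $\omega_j$ is the long-run variance of the $j$-th standardized score after fractional differencing. Thus (d) says that memory $d_S$ is present in a positive fraction of the scores.

Conditions (b) and (d) hold if $\psi_j=a_jA$ for absolutely summable scalars $a_j$ with nonzero sum. They also hold for independent ARFIMA$(1,d_S,0)$ scores whose autoregressive coefficients lie in a compact subset of $(-1,1)$.

## 4. Statistical methods

Fix $\alpha>0$. Let $\bar Z_t=Z_t-T^{-1}\sum_{u=1}^TZ_u$ and $\tilde Z_t=\Delta_+^{-\alpha}\bar Z_t$. Let $\hat\mu_1\ge\hat\mu_2\ge\dots$ be the eigenvalues of $\hat C=T^{-1}\sum_t\bar Z_t\otimes\bar Z_t$, with $\hat\mu_0=\infty$. Let $\hat P_K$ project on its first $K$ eigenvectors, with ties broken in any measurable way. The statistics of [16] are the eigenvalues $\hat\nu_1\le\dots\le\hat\nu_K$ of
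$$\hat\nu\sum_{t=1}^T(\hat P_K\tilde Z_t\otimes\hat P_K\tilde Z_t)w=\sum_{t=1}^T(\hat P_K\bar Z_t\otimes\hat P_K\bar Z_t)w,\qquad w\in\operatorname{ran}\hat P_K.$$
We discard eigenvectors with $\hat\mu_j=0$, and set $\hat\nu_j=\infty$ when $j$ exceeds the number retained.

Let $B(r)=\Gamma(d_N)^{-1}\int_0^r(r-r')^{d_N-1}dW(r')$, where $W$ is a standard Brownian motion in $\mathbb R^{q_N}$. Put $J=J^\alpha$, $\bar B=M_0B$ and $\tilde B=J\bar B$. Let $\nu_1\le\dots\le\nu_{q_N}$ be the eigenvalues of $(\int\tilde B\tilde B')^{-1}\int\bar B\bar B'$. The tests rest on the property
$$T^{2\alpha}(\hat\nu_1,\dots,\hat\nu_{q_N})\to_d(\nu_1,\dots,\nu_{q_N}),\qquad T^{2\alpha}\hat\nu_{q_N+1}\to_p\infty.\tag{4.1}$$
From now on $K$ may depend on $T$, and
$$n_T=T^{1-2d_S}.$$

### 4.1. Inference without an eigenvalue gap

Our first result places no condition on the shape of the spectrum.

**Proposition 4.1.** *Let Assumption 1 hold. Then (4.1) holds for every possibly random $K$ such that $\mathbb P(K\ge q_N)\to1$ and $n_T\hat\mu_K\to_p\infty$. These requirements are met by*

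*(i) every fixed $K>q_N$ with $\lambda_{K-q_N}>0$;*

*(ii) $K=\#\{j\ge1:\hat\mu_j\ge1/\log T\}$.*

Case (i) contains Proposition 4.2 of [16], which also assumes $\lambda_{K-q_N}>\lambda_{K-q_N+1}$. The rule in (ii) uses neither the memory parameters nor an upper bound for $q_N$.

**Remark 4.1.** The formula for $\tilde B$ printed in [16] contains $\int_0^1B_{d_N+\alpha}$ in its centering term. Since $\tilde Z_t$ is the fractional sum of the demeaned series, that integral should be $\int_0^1B_{d_N}$, as in our definition.

**Remark 4.2.** Higher moments are in general necessary for a fractional invariance principle in $D[0,1]$; see [8]. We avoid them because convergence in $\mathbb L$ is enough.

### 4.2. The admissible number of components

The following is our main result. Define the finite constants $\nu_j(\infty)=1/\sigma_j(JM_0J^*)$.

**Proposition 4.2.** *Let Assumption 2 hold, and let $K>q_N$ be a deterministic sequence.*

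*(i) Property (4.1) holds if and only if $K=o(T^{1-2d_S})$. Sufficiency does not require condition (d).*

*(ii) If $d_S>0$ and $K/T^{1-2d_S}\to\infty$, then $T^{2\alpha}\hat\nu_j\to_p\nu_j(\infty)$ for every fixed $j$.*

The sequential procedure of [16] tests $q_N=q$ for $q=q_{\max},q_{\max}-1,\dots,1$, and stops at the first acceptance. It rejects when $T^{2\alpha}\hat\nu_q$, or $T^{2\alpha}\sum_{j\le q}\hat\nu_j$, exceeds a quantile of its null limit in (4.1). Denote the resulting estimate by $\bar q_N$.

**Corollary 4.1.** *In the setting of Proposition 4.2(ii), fix $q_{\max}\ge1$ and a significance level in $(0,1)$. Then $\mathbb P(\bar q_N=q_{\max})\to1$, whatever the value of $q_N$.*

### 4.3. The limit at the threshold

When $K$ is proportional to $n_T$, the limit depends on the decay of the spectrum. Suppose that, for some $a\in[0,1)$ and $\omega>0$,
$$\frac{\lambda_{\lceil xk\rceil}}{\lambda_k}\to x^{-1/a}\quad(x>0,\ x\ne1),\qquad \frac1k\sum_{j\le k}\omega_j\to\omega\tag{4.2}$$
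as $k\to\infty$. For $a=0$, which covers exponential decay, $x^{-1/a}$ means $\infty$ if $x<1$ and $0$ if $x>1$. For $x\ge0$, define
$$\phi_a(x)=\frac1{\pi a}\arg\Big(1+\frac{\pi a}{\sin\pi a}\,xe^{i\pi a}\Big)\quad(0<a<1),\qquad\phi_0(x)=\frac x{1+x}.$$
Each $\phi_a$ increases continuously from $0$ to $1$. Let $\Pi_B$ be the projection in $\mathbb L$ on the span of the coordinates of $\bar B$, and put
$$M=M_0-\Pi_B,\qquad \Pi(c)=\Pi_B+\phi_a(c\,\omega MVM),\qquad\nu_j(c)=1/\sigma_j(J\Pi(c)J^*).$$

**Proposition 4.3.** *Let Assumption 2 and (4.2) hold with $d_S>0$. If $K$ is deterministic and $K/T^{1-2d_S}\to c\in(0,\infty)$, then*
$$T^{2\alpha}\hat\nu_j\to_d\nu_j(c),$$
*jointly for any finite set of indices. Almost surely, every $\nu_j(c)$ is finite and nonincreasing in $c$, and $\nu_1(c)<\nu_1$ if $q_N\ge1$.*

Thus both parts of (4.1) fail at the threshold. The second term of $\Pi(c)$ measures how well the stationary principal components can jointly imitate a trend. As $c$ runs from $0$ to $\infty$, $\Pi(c)$ increases from $\Pi_B$ to $M_0$, joining the two regimes of Proposition 4.2.

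## 5. An illustration

Let $U_t=\Delta^{-d_S}\varepsilon_t$ with $d_S>0$, where the curves $\varepsilon_t$ are independent Brownian motions. Then $a=1/2$, $\omega=\Gamma(1-d_S)^2/\Gamma(1-2d_S)$, and
$$\Pi(c)=\Pi_B+\frac2\pi\arctan\Big(\frac{\pi c\,\omega}2MVM\Big).$$
For $\alpha=1$, $JM_0J^*$ is the Brownian bridge covariance. Beyond the threshold we therefore have $T^2\hat\nu_j\to_p\pi^2j^2$.

The threshold can be small. The yield curve application in [16] has $T=388$ and an estimate $0.384$ of $d_S$, giving $n_T\approx4$. Our results are asymptotic and condition (d) need not hold for those data, so this calculation is only a reason to check sensitivity to $K$.

## 6. Conclusion

The variance-ratio limit theorem needs neither an eigenvalue gap nor more than two moments. Under Assumption 2, it tolerates $o(T^{1-2d_S})$ principal components and no more. We have not identified the limit when $d_S=0$ and $K$ is proportional to $T$, although Proposition 4.2 shows that (4.1) fails there. Cointegrating errors with $d_S\ge1/2$ are also outside our analysis.

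## Appendix A. Mathematical appendix

Write $q=q_N$ and $d=d_S$. The abbreviation w.h.p. means with probability tending to one. We write $A_T\rightharpoonup A$ if $\langle f,A_Th\rangle\to\langle f,Ah\rangle$ for all $f,h$. Let $H_m$ be the projection on functions constant on each interval $((i-1)/m,i/m]$, so that $M_0=I-H_1$.

Identify a sequence $y_1,\dots,y_T$ with the function $r\mapsto y_{\lceil Tr\rceil}$. Define $\mathbf N,\mathbf U:\mathcal H\to\mathbb L$ by $\mathbf Nv=(\langle N_t,v\rangle)_t$ and $\mathbf Uv=(\langle U_t,v\rangle)_t$. Then $\|\mathbf U\|^2\le T^{-1}\sum_t\|U_t\|^2=O_p(1)$. With $\mathbf Z=M_0(\mathbf N+\mathbf U)$ we have $\hat C=\mathbf Z^*\mathbf Z$. Since $\mathbf N\mathbf U^*=0$,
$$G:=\mathbf Z\mathbf Z^*=M_0\mathbf N\mathbf N^*M_0+M_0\mathbf U\mathbf U^*M_0.\tag{A.1}$$
The projection $\Pi_K$ on $\operatorname{ran}\mathbf Z\hat P_K$ is a projection on leading eigenfunctions of $G$.

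The map $T^{-\delta}\Delta_+^{-\delta}$ is represented by the operator $J_T^\delta$ with kernel $T^{1-\delta}\pi_{\lceil Tr\rceil-\lceil Tr'\rceil}(\delta)$, where $\pi_j=0$ for $j<0$. This kernel converges uniformly to that of $J^\delta$ off the band $|r-r'|\le\epsilon$. By Schur's test, the band contributes $O(\epsilon^\delta)$ to the norm for large $T$. Hence $\|J_T^\delta-J^\delta\|\to0$.

Put $J_T=J_T^\alpha$. The Rayleigh quotient of the eigenvalue problem in Section 4 is $T^{-2\alpha}\|\mathbf Zw\|^2/\|J_T\mathbf Zw\|^2$. Therefore
$$\hat\tau_j:=(T^{2\alpha}\hat\nu_j)^{-1}=\sigma_j(J_T\Pi_KJ_T^*).$$
Since $J$ is compact,
$$\Pi_K\rightharpoonup\Pi\quad\text{implies}\quad\hat\tau_j\to\sigma_j(J\Pi J^*)\ \text{ for all }j.\tag{A.2}$$
For $\Pi=\Pi_B$, the limits are $1/\nu_j$ for $j\le q$ and zero otherwise.

We study $\Pi_K$ through $R_s=s(G+s)^{-1}$ and $R_s^U=s(\mathbf U\mathbf U^*+s)^{-1}$, where $s>0$. We repeatedly use the ridge identity
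$$\min_v\{\|f-Xv\|^2+\langle v,Sv\rangle\}=\langle f,(I+XS^{-1}X^*)^{-1}f\rangle,\tag{A.3}$$
valid for bounded $X$ and positive, boundedly invertible $S$.

Finally, the coordinates of $B$ are independent Gaussian elements of $\mathbb L$ with covariance of infinite rank. They are therefore almost surely linearly independent modulo any fixed finite-dimensional subspace. In particular, almost surely,
$$1,B_1,\dots,B_q\text{ are linearly independent, and }\operatorname{ran}\Pi_B\text{ contains no eigenfunction of }M_0J^*JM_0.\tag{A.4}$$

### A.1. The nonstationary component

**Lemma A.1.** *(i) Assumption 1 of [16], in which $\mathcal H_N=\operatorname{ran}P$ has dimension $q$, implies Assumption 1.*

*(ii) Under Assumption 1, the coordinate functions of $\mathbf N_T:=T^{1/2-d_N}\mathbf N$ converge in distribution in $\mathbb L^q$ to $\Omega B$, for a nonsingular matrix $\Omega$.*

*Proof.* Put $Y_{j,t}=y_t+\dots+y_{t-j+1}$ and $\pi_j=\pi_j(\delta)$. Summation by parts gives
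$$\sum_{j<n}\pi_jy_{t-j}=\pi_{n-1}Y_{n,t}+\sum_{j=1}^{n-1}(\pi_{j-1}-\pi_j)Y_{j,t},\tag{A.5}$$
where $|\pi_{j-1}|\le Lj^{\delta-1}$ and $|\pi_{j-1}-\pi_j|\le Lj^{\delta-2}$.

(i) In [16], $x_t=PX_t$ and $U_t=\Delta^{-d}(I-P)X_t$, where $X_t=\sum_j\psi_j\varepsilon_{t-j}$, $\sum_jj\|\psi_j\|^2<\infty$ and $\Psi_k:=\sum_{j\le k}\psi_j\to\Psi$. The initial value is absorbed in $\mu$. We have
$$\mathbb E\Big\|\sum_{t=1}^n(X_t-\Psi\varepsilon_t)\Big\|^2\le L\sum_{k<n}\|\Psi_k-\Psi\|^2+L\sum_{k\ge0}\|\Psi_{n+k}-\Psi_k\|^2=o(n).$$
Indeed, by Cauchy–Schwarz the terms with $k>n$ sum to at most $n^2\sum_{j>n}\|\psi_j\|^2=o(n)$, and the other terms are $o(n)$ because $\Psi_k\to\Psi$. The central limit theorem now gives (a). The limit covariance is nonsingular because [16] assumes $C_\varepsilon$ positive definite and $\operatorname{rank}P\Psi=q$.

The same bound gives (b) when $d=0$. For $d>0$, use (A.5) with $y=(I-P)X$ and let the upper limit tend to infinity. The root mean square of $\sum_{t=1}^nY_{j,t}$ is at most $L\min(n\sqrt j,j\sqrt n)$. That of $\sum_{t=1}^nU_t$ is thus at most
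$$L\sum_jj^{d-2}\min(n\sqrt j,j\sqrt n)\le Ln^{d+1/2}.$$
The process $U_t$ is stationary and ergodic because it is a fixed function of the shifted i.i.d. sequence.

(ii) Split $\{1,\dots,T\}$ at the points $\lfloor Ti/m\rfloor$, and let $x^{(m)}$ replace $x$ by its block averages. The sequence $y=x-x^{(m)}$ sums to zero on each block. Hence $Y_{j,t}$ has root mean square at most
$$L\min(j,T/m)^{1/2}\le Lj^{1/2-\eta}(T/m)^\eta,\qquad 0<\eta<\min(1/2,d_N-1/2).$$
By (A.5), $T^{1/2-d_N}\Delta_+^{-d_N}y_t$ has root mean square at most $Lm^{-\eta}$, uniformly in $t\le T$.

For fixed $m$, $J_T^{d_N}(T^{1/2}x^{(m)})\to_d\Omega J^{d_N}\dot W_m$. Here $\Omega^2$ is the covariance in Assumption 1(a), and $W_m$ interpolates $W$ linearly at the points $i/m$. Finally,
$$\mathbb E\|J^{d_N}\dot W_m-B\|^2=q\|J^{d_N}(I-H_m)\|_{HS}^2\to0,$$
because $J^{d_N}$ is Hilbert–Schmidt for $d_N>1/2$. Letting $m\to\infty$ proves (ii). ∎

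In the main proofs, we combine Lemma A.1(ii) with countably many statistics that converge in probability to constants, including indicators of events that hold w.h.p. We may then argue along sample paths. To justify this, apply Skorokhod's representation theorem to all these statistics, and draw the sample of size $T$ from its conditional law given them.

**Lemma A.2.** *Consider a path on which $\mathbf N_T\to\Omega B$ and (A.4) holds. Suppose that $s=s_T$ is bounded and $R_s^U\rightharpoonup(I+gV)^{-1}$ for some $g\ge0$.*

*(i) For every $f\perp1$, $\langle f,R_sf\rangle\to\langle Mf,(I+gMVM)^{-1}Mf\rangle$.*

*(ii) Suppose also that $g=0$, that $T^{1/2-d_N}\|\mathbf U\|\to0$, and that eventually $K\ge q$ and $\hat\mu_K\ge s$. Then $\Pi_K\rightharpoonup\Pi_B$.*

*Proof.* (i) Apply (A.3) with $X=\mathbf Z$, write demeaning as minimization over a constant, and minimize first over $\mathcal H_N^\perp$. This gives
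$$\langle f,R_sf\rangle=\min_{b_0\in\mathbb R,\ b\in\mathcal H_N}\big\{\langle f-b_0-\mathbf N_Tb,R_s^U(f-b_0-\mathbf N_Tb)\rangle+sT^{1-2d_N}\|b\|^2\big\}.$$
This is a quadratic problem in $q+1$ variables. Its coefficients converge, and the limiting Hessian is positive definite by (A.4). The minimum therefore converges to
$$\min_{h\in\ker M}\langle f-h,(I+gV)^{-1}(f-h)\rangle=\min_w\{\|Mf-M(gV)^{1/2}w\|^2+\|w\|^2\}.$$
The equality follows from (A.3), and another use of (A.3) gives the claim.

(ii) We have $\Pi_K\le2(I-R_s)$, so (i) gives $\Pi_Kf\to0$ for $f\in\operatorname{ran}M$. Also $\Pi_K1=0$. By (A.1) and Weyl's inequality,
$$\|(I-\Pi_K)M_0\mathbf N\|^2\le\hat\mu_{q+1}\le\|\mathbf U\|^2.$$
Multiplying by $T^{1-2d_N}$ shows that $\Pi_K\bar B\to\bar B$. ∎

### A.2. The stationary component

In this subsection, Assumption 2(a)–(c) is in force. Let $\gamma(h)$ be the autocovariance of $\Delta^{-d}$ applied to scalar white noise of unit variance. For $d>0$, it satisfies $\gamma(h)\sim\pi^{-1}\Gamma(1-2d)\sin(\pi d)|h|^{2d-1}$.

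Let $V_{T,i}$ have kernel $n_T\gamma(\lceil Tr\rceil-\lceil Tr'\rceil-i)$. Schur's test gives $\sup_{T,i}\|V_{T,i}\|\le L$. For fixed $i$, $V_{T,i}\to V$ strongly. If $d>0$, this follows as for $J_T^\delta$. If $d=0$, it follows from continuity of translations in $L^2$.

Write $U_t=\sum_i\psi_i\Delta^{-d}\varepsilon_{t-i}$. The bound on $\|V_{T,0}\|$, condition (b) and Minkowski's inequality give
$$\operatorname{Var}\sum_{t=1}^T\langle U_t,v_t\rangle\le LT^{2d}\sum_{t=1}^T\langle v_t,Cv_t\rangle.\tag{A.6}$$
Also $U_t=\sum_jb_j\varepsilon_{t-j}$ with $b_jC_\varepsilon b_j^*\le\beta_j^2C$, where the convolution $\beta=\pi(d)*\rho$ is square summable.

By (a) and independence, each scalar linear function $y$ of the innovations satisfies $\mathbb E\|y\|^4\le L(\mathbb E\|y\|^2)^2$. Minkowski's inequality extends this to Hilbert-valued $y$. It follows that, uniformly in $v$,
$$\mathbb E\big|\|\mathbf Uv\|^2-\langle v,Cv\rangle\big|\le o(1)\langle v,Cv\rangle.\tag{A.7}$$
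Indeed, truncation at lag $i$ costs a relative error $O((\sum_{j>i}\beta_j^2)^{1/2})$. The truncated squares are $i$-dependent, so their average has variance $O(i/T)\langle v,Cv\rangle^2$.

Next let $y=\sum_iy_i$ and $z=\sum_iz_i$, where $y_i,z_i$ are linear in $\varepsilon_i$. With $\Sigma$ denoting covariance operators,
$$\operatorname{Var}\langle y,z\rangle\le\operatorname{tr}(\Sigma_{yy}\Sigma_{zz})+\|\Sigma_{yz}\|_{HS}^2+L\sum_i\mathbb E\|y_i\|^2\,\mathbb E\|z_i\|^2.\tag{A.8}$$
To see this, expand the variance as
$$\sum_{i\ne j}\mathbb E\big[\langle y_i,z_j\rangle^2+\langle y_i,z_j\rangle\langle y_j,z_i\rangle\big]+\sum_i\operatorname{Var}\langle y_i,z_i\rangle.$$
The squared terms sum to at most $\operatorname{tr}(\Sigma_{yy}\Sigma_{zz})$. The mixed terms sum to $\operatorname{tr}\Sigma_{yz}^2-\sum_i\operatorname{tr}\Sigma_{y_iz_i}^2$. The sums over a single index are bounded by Cauchy–Schwarz and the fourth-moment inequality.

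For deterministic $s=s_T>0$, define
$$D=(C+s)^{-1},\qquad Q_s=\mathbf UD\mathbf U^*,\qquad \bar Q_s=\mathbb EQ_s,$$
$$p(s)=\sum_j\frac{\lambda_j}{\lambda_j+s},\qquad g_T(s)=\frac1{n_T}\sum_j\frac{\omega_j\lambda_j}{\lambda_j+s}.$$
By (b), the $\omega_j$ are bounded, so $g_T(s)\le Lp(s)/n_T$. By (c), $p(u\lambda_k)\le Lk\max(1,1/u)$ for all $u>0$.

**Lemma A.3.** *(i) $\|\bar Q_s\|\le Lp(s)/n_T$. If $p(s)=O(n_T)$, then $\bar Q_s-g_T(s)V\to0$ strongly.*

*(ii) With $\kappa=L\{1/n_T+p(s)/T\}$,*
$$\operatorname{Var}\langle h,Q_sh\rangle\le\kappa\|h\|^2\langle h,\bar Q_sh\rangle,\qquad\mathbb ER_s^U\le\Big(I+\frac{\bar Q_s}{1+\kappa}\Big)^{-1}.$$

*Proof.* (i) Direct calculation gives
$$\bar Q_s=n_T^{-1}\sum_{i,j}\operatorname{tr}(D\psi_iC_\varepsilon\psi_j^*)V_{T,i-j}.$$
The traces are bounded in absolute value by $\rho_i\rho_jp(s)$ and sum to $n_Tg_T(s)$. This gives the norm bound, and dominated convergence gives the limit.

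(ii) Put $y^t=D^{1/2}U_t$ and $z=D^{1/2}\mathbf U^*h=T^{-1}\sum_th_ty^t$, where $h_t$ is the average of $h$ on the $t$-th time cell. Then $(Q_sh)_t=\langle y^t,z\rangle$ and $\langle h,Q_sh\rangle=\|z\|^2$.

For every $i$, $\sum_t\mathbb E\|y_i^t\|^2\le p(s)$. Hence $\mathbb E\|z_i\|^2\le\|h\|^2p(s)/T$. By (A.6), $\|\Sigma_{zz}\|\le L\|h\|^2/n_T$. Taking $y=z$ in (A.8) proves the variance bound.

By duality, (A.6) also gives $\sum_t\|\mathbb E[\zeta y^t]\|^2\le LT^{2d}\mathbb E\zeta^2$ for every scalar random variable $\zeta$. Summing over the coordinates of $z$ yields
$$T^{-1}\sum_t\|\Sigma_{y^tz}\|_{HS}^2\le L\,\mathbb E\|z\|^2/n_T.$$
Averaging (A.8) with $y=y^t$ over $t$, we obtain
$$\mathbb E\|(Q_s-\bar Q_s)h\|^2\le\mathbb E\langle z,CDz\rangle+\kappa\,\mathbb E\|z\|^2.$$
Now insert the trial vector $v=D^{1/2}z$ in (A.3). Since $CD+sD=I$,
$$\mathbb E\langle f,R_s^Uf\rangle\le\|f-\bar Q_sh\|^2+(1+\kappa)\langle h,\bar Q_sh\rangle.$$
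The choice $h=(1+\kappa+\bar Q_s)^{-1}f$ finishes the proof. ∎

The matching lower bound rests on the next lemma. It says that removing finitely many local means leaves almost all of the regularized variance.

**Lemma A.4.** *For each $\epsilon\in(0,1)$ there is $\delta_\epsilon>0$ with the following property. If $p(s)\le\delta_\epsilon T$ and $m$ is fixed, then w.h.p.*
$$\|(I-H_m)\mathbf Uv\|^2+s\|v\|^2\ge(1-\epsilon)\langle v,(C+s)v\rangle\quad\text{for all }v\in\mathcal H.\tag{A.9}$$
*On this event, every $f\in\operatorname{ran}H_m$ satisfies*
$$\langle f,R_s^Uf\rangle\ge\langle f,\{I+(1-\epsilon)^{-1}H_mQ_sH_m\}^{-1}f\rangle.\tag{A.10}$$

*Proof.* For a fixed $\ell$, choose $k\ge T/\ell-3m$ disjoint runs of $\ell$ consecutive time cells, each inside one of the $m$ intervals. Let $y_i(w)\in\mathbb R^\ell$ list the values $\langle U_t,D^{1/2}w\rangle$ on run $i$, minus their average. Then
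$$S(w):=\sum_i\|y_i(w)\|^2\le T\|(I-H_m)\mathbf UD^{1/2}w\|^2.$$
Write $y_i=\zeta_i+\xi_i$, where $\xi_i$ involves the innovations dated within run $i$ and $\zeta_i$ involves earlier ones. Put $\sigma^2(w)=\mathbb E\|\xi_i(w)\|^2$. Using (A.6) to bound the effect of demeaning,
$$\Big(\ell-\sum_{i=1}^\ell\sum_{j\ge i}\beta_j^2-L\ell^{2d}\Big)\langle w,CDw\rangle\le\sigma^2(w)\le\ell\langle w,CDw\rangle.$$
Fix $\ell$ so large that the factor on the left is at least $(1-\epsilon/2)\ell$.

For a deterministic vector $\zeta$, let $Y=\|\zeta+\xi_i\|^2$ if $\|\zeta\|\le4\sigma$, and let $Y=2\sigma^2\mathbf 1\{\|\xi_i\|\le2\sigma\}$ otherwise. In both cases,
$$0\le Y\le\|\zeta+\xi_i\|^2,\qquad\mathbb EY\ge\sigma^2,\qquad\mathbb EY^2\le L\sigma^4.$$
For $\theta\in(0,1)$, the inequality $e^{-x}\le1-x+x^2/2$ on $x\ge0$ gives
$$\mathbb Ee^{-\theta\|\zeta+\xi_i\|^2}\le e^{-\theta\sigma^2+L\theta^2\sigma^4}.$$
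Conditioning successively on the past of each run yields $\mathbb Ee^{\Phi(w)}\le1$, where
$$\Phi(w)=\theta k\sigma^2(w)-\theta S(w)-L\theta^2T\ell\langle w,CDw\rangle^2.$$

On a finite-dimensional subspace of $\mathcal H$, let $\mathsf G_w$ be the Gaussian law with mean $w$ and covariance $(\theta^2T)^{-1}I$. By Markov's inequality, $\int e^\Phi d\mathsf G_0\le e^{\theta^2T/2}$ with probability at least $1-e^{-\theta^2T/2}$. On that event, Jensen's inequality gives, for all unit $w$ in the subspace,
$$\int\Phi\,d\mathsf G_w\le\mathrm{KL}(\mathsf G_w,\mathsf G_0)+\log\int e^\Phi d\mathsf G_0\le\theta^2T.$$
Take $\delta_\epsilon=\theta^3$ and put $\hat p=T^{-1}\sum_t\|D^{1/2}U_t\|^2$. Since $\|CD\|\le1$ and $\operatorname{tr}CD\le\theta^2T$, Gaussian integration gives
$$\int\sigma^2d\mathsf G_w\ge\sigma^2(w),\qquad\int S\,d\mathsf G_w\le S(w)+\frac{\hat p}{\theta^2},\qquad\int\langle w',CDw'\rangle^2\,\mathsf G_w(dw')\le32.$$
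Therefore
$$S(w)/T\ge k\sigma^2(w)/T-L\ell\theta-\hat p/(\theta^2T).$$
Neither this inequality nor its probability bound involves the subspace. Taking increasing subspaces with dense union extends it to all unit $w\in\mathcal H$.

By (A.7), $\hat p\le2p(s)$ w.h.p., so the last term is at most $2\theta$. Add $\langle w,sDw\rangle$ to both sides and choose $\theta$ with $(L\ell+2)\theta\le\epsilon/4$. This proves (A.9) for $v=D^{1/2}w$, and hence for all $v$. Note that $\theta$ does not depend on $m$.

For (A.10), write $\|f-\mathbf Uv\|^2=\|f-H_m\mathbf Uv\|^2+\|(I-H_m)\mathbf Uv\|^2$, and apply (A.9) and (A.3). ∎

Let $\hat\lambda_j=\sigma_j(\mathbf U^*M_0\mathbf U)$. By (A.1), $\hat\mu_{q+j}\le\hat\lambda_j\le\hat\mu_j$.

**Lemma A.5.** *(i) If $p(s)=O(n_T)$, $p(s)=o(T)$ and $g_T(s)\to g$, then $R_s^U\rightharpoonup(I+gV)^{-1}$ in probability.*

*(ii) For every deterministic $k=k_T\ge1$, $\sum_{j>k}\hat\lambda_j\le(1+o_p(1))\sum_{j>k}\lambda_j$. Moreover, $\hat\mu_{L_0k}\le\lambda_k$ w.h.p., for an integer $L_0$ depending only on the model.*

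*(iii) If $k=o(T)$, then $\min_{j\le k}\hat\lambda_j/\lambda_j\ge1-o_p(1)$.*

*Proof.* (i) By density and polarization, it suffices to treat $\langle f,R_s^Uf\rangle$ with $f\in\operatorname{ran}H_{m_0}$. Lemma A.3 gives $H_mQ_sH_m\to_pgH_mVH_m$ for every $m$. In (A.10), let $T\to\infty$, then $m\to\infty$ through multiples of $m_0$, and then $\epsilon\to0$. This shows that
$$\langle f,R_s^Uf\rangle\ge\langle f,(I+gV)^{-1}f\rangle-o_p(1).$$
By Lemma A.3, the limit superior of the expectation is at most the same constant. Since the variables are bounded, they converge in probability.

(ii) Ky Fan's principle gives $\sum_{j>k}\hat\lambda_j\le\sum_{j>k}\|\mathbf Ue_j\|^2$, and (A.7) gives the first claim. By (c), w.h.p. $i\hat\lambda_{k+i}\le2Lk\lambda_k$ for all $i$. Taking $i=\lceil2L\rceil k$ gives the second.

(iii) Use (A.9) with $m=1$ and $s=\lambda_k$. The min–max principle gives $\hat\lambda_j\ge(1-2\epsilon)\lambda_j$ for all $j\le k$. ∎

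### Proofs of the main results

**Proof of Proposition 4.1.** There is a deterministic $s=s_T\le1$ such that $n_Ts\to\infty$ and $\hat\mu_K\ge s$ w.h.p. If $f$ is the indicator of an interval, Assumption 1(b) gives $\mathbb E\|\mathbf U^*f\|^2\le L/n_T$. Since $0\le I-R_s^U\le\mathbf U\mathbf U^*/s$ and $\|R_s^U\|\le1$, it follows that $R_s^U\rightharpoonup I$ in probability. Lemma A.2(ii) and (A.2) prove (4.1).

For case (i), let $v=T^{1/2-d_N}b+w$, with $b\in\mathcal H_N$ and $w\in\operatorname{span}(e_1,\dots,e_{K-q})$. Then $\mathbf Zv=M_0\mathbf N_Tb+M_0\mathbf Uw$. Consider the Gram matrix of this map of $(b,w)$.

Its diagonal blocks have positive definite limits, by Lemma A.1 and the ergodic theorem. Its off-diagonal block is $o_p(1)$, because $\|\mathbf U\|=O_p(1)$, $\mathbf U^*f\to_p0$ for every $f$, and $\mathbf N_T$ is tight in $\mathbb L^q$. As $\|v\|^2\le\|b\|^2+\|w\|^2$, the min–max principle gives $1/\hat\mu_K=O_p(1)$.

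For case (ii), Lemma A.1 gives $\hat\mu_q\to_p\infty$, so $K\ge q$ w.h.p. Also $n_T\hat\mu_K\ge n_T/\log T\to\infty$. ∎

**Proof of Proposition 4.2.** *Sufficiency in (i).* Let $K=o(n_T)$ and $s=\lambda_K/2$. Then $p(s)=o(n_T)$ and $g_T(s)\to0$. Lemma A.5 gives $R_s^U\rightharpoonup I$ in probability and $\hat\mu_K\ge s$ w.h.p. Apply Lemma A.2(ii) and (A.2).

For the remaining parts, condition (d) provides $\omega_0>0$ such that
$$g_T(\lambda_k)\ge\omega_0k/n_T\quad\text{for all large }k.\tag{A.11}$$

*Necessity in (i).* Suppose that $K\ge c_0n_T$ along a subsequence, where $c_0>0$, and work along it. Let $A\ge2$ be an integer and let $k=\lceil\delta n_T\rceil$. We will choose $A$ first and $\delta>0$ second.

Since $\sum_{k<j\le Ak}1/j\ge\frac12\log A$, condition (c) yields $k'\in(k,Ak]$ with
$$k'\lambda_{k'}\le Lk\lambda_k/\log A.$$
Put $s=\lambda_k$ and $s'=\lambda_{k'}$. By (A.11) and $g_T(s')\le Lk'/n_T$, we can fix $A$, independently of $\delta$, so that for large $T$
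$$\tfrac12g_T(s)-4(s'/s)g_T(s')\ge\omega_0\delta/4.\tag{A.12}$$
Now fix $\delta$ so small that, for large $T$,
$$L_0Ak\le K,\qquad p(s')\le\delta_{1/2}T,\qquad\kappa+\|\bar Q_s\|\le1.$$

Write $F_s=I-R_s$ and $F_s^U=I-R_s^U$. Lemma A.3 gives $\mathbb EF_s^U\ge\bar Q_s/2$. For fixed $m$, (A.10) gives $H_mF_{s'}^UH_m\le2H_mQ_{s'}H_m$ w.h.p.

Lemma A.5(ii) gives $\hat\mu_K\le s'$ w.h.p. For $0\le x\le s'$ we have $x/(x+s)\le(2s'/s)\,x/(x+s')$. Hence, w.h.p.,
$$\Pi_K\ge F_s-(2s'/s)F_{s'}.$$
By (A.1), $G-\mathbf U\mathbf U^*$ has rank at most $q+2$. The same is therefore true of $F_s-F_s^U$ and $F_{s'}-F_{s'}^U$, and both have norm at most one.

Take traces against $H_m$, and then expectations. The exceptional events contribute $o(1)$, because the traces of $H_m\Pi_K$, $H_mF$ and $H_mF^U$ are bounded by $m$. Lemma A.3(i) and (A.12) give
$$\liminf_T\mathbb E\operatorname{tr}(H_m\Pi_K)\ge\frac{\omega_0\delta}4\operatorname{tr}(H_mV)-3(q+2).\tag{A.13}$$
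By scaling, $\operatorname{tr}(H_mV)=m^{1-2d}\langle1,V1\rangle$. The right side of (A.13) thus tends to infinity with $m$.

Suppose that (4.1) held. Split $\Pi_K=\Pi'+\Pi''$ into orthogonal projections with $\operatorname{rank}\Pi'\le q$ and $\|J_T\Pi''\|^2\le\hat\tau_{q+1}\to_p0$. Then $\|\Pi''J^*\|\to_p0$. Since $J^*$ has dense range, $\Pi''f\to_p0$ for every $f$. Hence $\limsup_T\mathbb E\operatorname{tr}(H_m\Pi_K)\le q$ for every $m$, contradicting (A.13).

*Part (ii).* Fix $A>0$, and let $s=\lambda_k$ with $k=\lceil An_T\rceil$. By Lemma A.5(ii), $\hat\mu_K\le s$ w.h.p., and then $I-\Pi_K\le2R_s$. For $f\perp1$, restricting the minimum in (A.3) to $\mathcal H_N^\perp$ gives $\langle f,R_sf\rangle\le\langle f,R_s^Uf\rangle$.

As $d>0$, we have $\kappa\to0$. Apply Lemma A.3 along subsequences on which the bounded sequence $g_T(s)$ converges. With (A.11), this gives
$$\limsup_T\mathbb E\langle f,(I-\Pi_K)f\rangle\le2\langle f,(I+\omega_0AV)^{-1}f\rangle.$$
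The right side tends to zero as $A\to\infty$, because $V$ is injective. Since $\Pi_K1=0$, we conclude that $\Pi_K\rightharpoonup M_0$ in probability. Apply (A.2). ∎

**Proof of Corollary 4.1.** Consider the null law for a tested dimension $q\ge1$. Since $\Pi_B\le M_0$, we have $\nu_j\ge\nu_j(\infty)$ for $j\le q$.

The space $\operatorname{ran}\Pi_B$ contains a unit vector orthogonal to the first $q-1$ eigenfunctions of $M_0J^*JM_0$. If $\nu_q=\nu_q(\infty)$, its Rayleigh quotient is at least the $q$-th eigenvalue, so it is itself an eigenfunction. By (A.4), this has probability zero.

Each critical value therefore strictly exceeds the probability limit of the corresponding statistic. The first hypothesis is accepted w.h.p. ∎

**Proof of Proposition 4.3.** Fix $c'>0$ and let $k=\lceil c'n_T\rceil$, which is $o(T)$. We first study the spectral projection $\mathbf 1\{G>\lambda_k\}$, and then compare it with $\Pi_K$.

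*Step 1: resolvents.* By (4.2), the measures $k^{-1}\sum_j\omega_j\delta_{j/k}$ converge on bounded intervals to $\omega$ times Lebesgue measure. For $u>0$, the bounded monotone functions $x\mapsto\lambda_{\lceil xk\rceil}/(\lambda_{\lceil xk\rceil}+u\lambda_k)$ converge almost everywhere to $1/(1+ux^{1/a})$. Condition (c) controls the tails: for integers $A\ge2$,
$$\limsup_k\frac1{k\lambda_k}\sum_{j>Ak}\lambda_j\le LA^{1-1/a},\tag{A.14}$$
where the right side is zero if $a=0$. Consequently,
$$g_T(u\lambda_k)\to c'\omega\int_0^\infty\frac{dx}{1+ux^{1/a}}=c'\omega\chi_au^{-a},$$
where $\chi_a=\pi a/\sin\pi a$ and $\chi_0=1$.

Apply Lemmas A.5(i) and A.2(i) for all rational $u>0$. Along almost every path of the Skorokhod representation, every $f\perp1$ satisfies
$$\langle f,R_{u\lambda_k}f\rangle\to\langle Mf,(I+c'\omega\chi_au^{-a}MVM)^{-1}Mf\rangle.\tag{A.15}$$

*Step 2: inversion.* For $0<a<1$ and $y>0$, the function $u^{a-1}/(u^a+y)$ is analytic off the negative half-line. Cauchy's formula on a keyhole contour gives
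$$\frac1{1+yu^{-a}}=\int\frac u{x+u}\,\mathcal L_y(dx),\qquad\mathcal L_y(dx)=\frac{\sin\pi a}\pi\,\frac{yx^{a-1}}{|x^a+ye^{i\pi a}|^2}\,dx.$$
This is a rescaled Lamperti law [9]. Differentiation verifies that
$$\mathcal L_y((x,\infty])=\frac1{\pi a}\arg(1+yx^{-a}e^{i\pi a}).$$
For $a=0$, the integral identity holds with masses $1/(1+y)$ at $0$ and $y/(1+y)$ at $\infty$. For $y=0$, take the unit mass at $0$. In all cases, $\mathcal L_y$ has no atom at $1$, and $\mathcal L_y((1,\infty])=\phi_a(y/\chi_a)$.

For a unit vector $f\in\operatorname{ran}M$, regard the spectral measure of $G/\lambda_k$ at $f$ as a probability on the compact space $[0,\infty]$. Such a probability is determined by the integrals of $u/(x+u)$ for rational $u>0$. By (A.15), these measures converge to the mixture of the $\mathcal L_y$ over the spectral measure of $c'\omega\chi_aMVM$ at $f$. Hence
$$\langle f,\mathbf 1\{G>\lambda_k\}f\rangle\to\langle f,\phi_a(c'\omega MVM)f\rangle.$$
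For $f\in\operatorname{ran}\Pi_B$, (A.15) and $\mathbf 1\{G\le\lambda_k\}\le2R_{\lambda_k}$ give $\mathbf 1\{G>\lambda_k\}f\to f$. Since $G1=0$, we obtain
$$\mathbf 1\{G>\lambda_k\}\rightharpoonup\Pi(c').\tag{A.16}$$

*Step 3: rank.* Fix $\eta\in(0,1)$. Lemma A.5(iii) and (4.2) give $\hat\mu_{\lceil(1-\eta)k\rceil}>\lambda_k$ w.h.p.

For the other direction, let $k'=\lceil(1+\eta)k\rceil$ and fix an integer $A>2$. Lemma A.5(ii) and (iii) give
$$(k'-k)\hat\lambda_{k'}\le\sum_{j>k}\hat\lambda_j-\sum_{k'<j\le Ak}\hat\lambda_j\le\sum_{k<j\le k'}\lambda_j+\sum_{j>Ak}\lambda_j+o_p(k\lambda_k).$$
By (4.2) and (A.14), the right side divided by $k\lambda_k$ is at most
$$\int_1^{1+\eta}x^{-1/a}dx+LA^{1-1/a}+o_p(1).$$
For large $A$, the deterministic part is strictly less than $\eta$. Thus $\hat\mu_{q+k'}\le\hat\lambda_{k'}<\lambda_k$ w.h.p. It follows that $\mathbf 1\{G>\lambda_k\}$ has rank $(1+o_p(1))k$.

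*Step 4: conclusion.* For rational $0<c'<c<c''$, Step 3 shows that w.h.p.
$$\mathbf 1\{G>\lambda_{\lceil c'n_T\rceil}\}\le\Pi_K\le\mathbf 1\{G>\lambda_{\lceil c''n_T\rceil}\}.$$
Use one Skorokhod representation for all rational $c'$, $c''$ and $u$. By (A.16) and the norm continuity of $\Pi(\cdot)$, we have $\Pi_K\rightharpoonup\Pi(c)$. Now (A.2) gives $\hat\tau_j\to\sigma_j(J\Pi(c)J^*)$.

The operator $\phi_a(c\,\omega MVM)$ is injective on $\operatorname{ran}M$ and increases with $c$. Since $J$ is injective, all these limits are positive and nondecreasing in $c$. Taking reciprocals proves convergence, finiteness and monotonicity.

Finally, let $q\ge1$, and let $b$ maximize $\|Jb\|$ among unit vectors of $\operatorname{ran}\Pi_B$. Then $Jb$ is a leading eigenvector of $J\Pi_BJ^*$. If $\nu_1(c)=\nu_1$, then $\phi_a(c\,\omega MVM)J^*Jb=0$, so $MJ^*Jb=0$. This gives
$$M_0J^*Jb=\Pi_BJ^*Jb=\|Jb\|^2b,$$
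which (A.4) excludes almost surely. ∎
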